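\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\usepackage{enumitem}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\nb}{\operatorname{ne}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\CIM}{CIM}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Diameters of the Polytopes of Hybrid Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Several hybrid algorithms for causal discovery walk along a face of the characteristic imset polytope given by an undirected graph $G$ on $n$ nodes.
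The face is $\CIM_{\leq G}$ if the skeleton must be contained in $G$, and $\CIM_G$ if it must equal $G$.
We prove that $r\leq\diam\CIM_{\leq G}\leq 2r+4$ for every connected graph $G$ of radius $r$, and that $\CIM_{\leq G}$ has exactly the same diameter as $G$ when $G$ is a tree.
In contrast, for every fixed $\varepsilon\in(0,1)$ it is NP-hard, given $G$, to distinguish between $\diam\CIM_G\leq 4$ and $\diam\CIM_G>4n^{1-\varepsilon}$.
This holds even for connected triangle-free graphs of maximum degree at most $11$.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec: intro}
A hybrid algorithm for causal discovery first estimates an undirected graph, and then searches among the directed acyclic graphs (DAGs) compatible with it.
For several such algorithms the search is an edge-walk on a polytope.
We ask how the diameter of that polytope depends on the undirected graph.

Let $\GG$ be a DAG on $[n]=\{1,\dots,n\}$, and write $\pa_\GG(i)$ for the parent set of $i$.
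Studen\'y, Hemmecke, and Lindner \cite{SHL10} encode $\GG$ by its \emph{characteristic imset}, the vector with coordinates
\[
c_\GG(S)\coloneqq
\begin{cases}
1&\text{if } S\setminus\{i\}\subseteq\pa_\GG(i)\text{ for some } i\in S,\\
0&\text{otherwise,}
\end{cases}
\qquad S\subseteq[n],\ |S|\geq2.
\]
These vectors are the vertices of the \emph{characteristic imset polytope} $\CIM_n$.
Scores such as the Bayesian information criterion are affine functions on $\CIM_n$, so finding the best DAG is a linear program.

An undirected graph $G$ on $[n]$ defines two faces of $\CIM_n$ \cite[Proposition 2.4]{LRS20}:
\begin{align*}
\CIM_{\leq G}&\coloneqq\conv\left(c_\GG\colon \text{the skeleton of $\GG$ is a subgraph of $G$}\right),\\
\CIM_{G}&\coloneqq\conv\left(c_\GG\colon \text{the skeleton of $\GG$ is $G$}\right).
\end{align*}
In the first case $G$ is called a \emph{super-structure} \cite{PIM08}.
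Linusson, Restadh, and Solus \cite{LRS20} showed that GES \cite{C02} walks along edges of $\CIM_n$ and that MMHC \cite{TBA06} walks along edges of $\CIM_{\leq G}$.
Their own algorithm, skeletal greedy CIM, walks along edges of $\CIM_G$.
They later found all edges of $\CIM_G$ for trees and cycles \cite{LRS22}.
Other restrictions that have been studied include a fixed order of the nodes \cite{XY12} and a bound on the in-degree \cite{CHP26}.

The \emph{diameter} of a polytope is the largest distance between two vertices in its vertex-edge graph.
It is the worst-case length of an edge-walk that always takes a shortest route.
Restadh \cite{R23} began the study of this quantity for characteristic imsets, with the bounds $\diam\CIM_n\leq2n-2$ and $\diam\CIM_G\leq|E(G)|$.
For a tree with $m$ internal nodes and a longest path of $p$ edges, the same paper gives $\lfloor p/2\rfloor\leq\diam\CIM_G\leq m$, and reports computations in favour of the lower bound.
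This suggests that distances in the polytope are governed by distances in $G$.

We show that this is true for super-structures and fails badly for fixed skeletons.
In Section~\ref{subsec: super} we prove that every connected graph $G$ of radius $r$ satisfies
\[
r\leq\diam\CIM_{\leq G}\leq2r+4
\]
(Theorem~\ref{thm: super}).
The number of nodes does not appear in either bound.
The complete graph gives $\diam\CIM_n\leq 6$, whereas \cite{R23} suggested that the empty and the complete DAG are at distance $n-1$.
In Section~\ref{subsec: trees} we find the exact value for trees, namely $\diam\CIM_{\leq G}=p$ (Theorem~\ref{thm: trees}).

In Section~\ref{subsec: fixed} we construct skeletons of arbitrarily large radius with $\diam\CIM_G\leq4$.
We then show that, for each fixed $\varepsilon\in(0,1)$, it is NP-hard to tell such skeletons from ones with $\diam\CIM_G>4n^{1-\varepsilon}$ (Theorem~\ref{thm: hard}).
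The skeletons involved have bounded degree, so the bound $|E(G)|$ from \cite{R23} is $O(n)$ for them and the gap is close to the largest possible.

Hardness results are known for the diameters of other polytopes, among them fractional and perfect matching polytopes and simple polytopes \cite{FT94,S18,W25,BS26,PM26}.
In our result the input is the graph $G$, and not a list of inequalities.

\subsection{Background}
For an undirected graph $G$, we write $\nb_G(i)$ for the set of neighbours of $i$, and $\cl_G(i)=\nb_G(i)\cup\{i\}$.
A \emph{ball} of radius $t$ is the set of nodes within distance $t$ of a given node.
The \emph{radius} of a connected graph is the least radius of a ball containing all nodes, and the middle node of such a ball is a \emph{centre}.
Induced subgraphs are denoted by $G|_S$.
A node of a DAG is a \emph{source} if it has no parents, a \emph{sink} if it has no children, and a \emph{collider} if it has at least two parents.

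Two DAGs have the same characteristic imset exactly when they are Markov equivalent \cite{SHL10}.
The coordinates with $|S|=2$ record the skeleton.
If $c_\GG(\{i,k\})=0$, then $c_\GG(\{i,j,k\})=1$ holds if and only if $i\to j\leftarrow k$.
At most one node of $S$ can have all the others as parents, so
\begin{equation}
\label{eq: additive}
c_\GG(S)=\sum_{i\in S}\big[S\setminus\{i\}\subseteq\pa_\GG(i)\big],
\end{equation}
where the bracket is $1$ if the statement holds and $0$ otherwise.
It follows that for $T\subseteq[n]$ the number of sources of $\GG|_T$ is
\begin{equation}
\label{eq: sources}
|T|-\sum_{S\subseteq T,\ |S|\geq2}(-1)^{|S|}c_\GG(S),
\end{equation}
since each node of $T$ with a parent in $T$ contributes $1$ to the sum.
This number therefore depends only on $c_\GG$.

We call a pair of DAGs $\{\GG,\HH\}$ a \emph{step} if $\conv(c_\GG,c_\HH)$ is a vertex or an edge of $\CIM_n$.
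It is then a vertex or an edge of every face that contains both imsets.
A \emph{mixture} of $\GG$ and $\HH$ is a random DAG $\XX$ with $\mathbb{E}\,c_\XX=(c_\GG+c_\HH)/2$.
All outcomes are taken to have positive probability.

\begin{lemma}
\label{lem: mixture}
Let $\GG$ and $\HH$ be DAGs on $[n]$.
\begin{enumerate}[label=(\alph*)]
\item If for every mixture $\XX$ the vector $c_\XX$ takes no values other than $c_\GG$ and $c_\HH$, then $\{\GG,\HH\}$ is a step.
\item If $c_\GG(S)=c_\HH(S)$, then $c_\XX(S)$ has this value in every outcome of every mixture.
\item Let $\XX$ be a mixture and $A$ an event of probability $1/2$. Then $c_\XX(S)=c_\GG(S)$ throughout $A$ if and only if $c_\XX(S)=c_\HH(S)$ throughout the complement of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
The midpoint is a convex combination, with positive weights, of all vertices of the smallest face containing it.
This gives (a).
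Parts (b) and (c) hold because a $0/1$-variable with mean $0$ or $1$ is constant.
\end{proof}

When the conditions in (c) hold, we say that $A$ \emph{decides} $S$.
So $\{\GG,\HH\}$ is a step if every mixture has an event of probability $1/2$ that decides all sets.

\section{Diameter of faces of \texorpdfstring{$\CIM_n$}{CIM}}
\label{sec: diameter}
We start with two general lemmas.
The first restricts what a step can do, and all our lower bounds rest on it.
It extends the parallelogram argument of \cite[Proposition 2.15]{R23}, see also \cite{LR23}, to any number of summands.
For $K\subseteq[n]$, let $\GG_K^\HH$ be the directed graph in which the nodes of $K$ take their parent sets from $\HH$ and all other nodes take theirs from $\GG$.

\begin{lemma}
\label{lem: exchange}
Let $\{\GG,\HH\}$ be a step and let $\mathcal{K}$ be a partition of $[n]$.
If $\GG_K^\HH$ is a DAG for every $K\in\mathcal{K}$, then $c_\HH=c_{\GG_K^\HH}$ for some $K\in\mathcal{K}$.
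\end{lemma}

\begin{proof}
By \eqref{eq: additive} we have $c_\HH-c_\GG=\sum_{K\in\mathcal{K}}(c_{\GG_K^\HH}-c_\GG)$.
Apply a linear function whose set of maximisers on $\CIM_n$ is $\conv(c_\GG,c_\HH)$.
The left side becomes zero, and no summand becomes positive.
Hence each $c_{\GG_K^\HH}$ is $c_\GG$ or $c_\HH$.
If all of them are $c_\GG$, then $c_\HH=c_\GG$ as well.
\end{proof}

The second lemma is used to produce steps.
Turning a single node into a sink was proposed as a move in \cite[Conjecture 1]{R23}.
Here many such changes are tied together, because two adjacent nodes cannot both be sinks.

\begin{lemma}
\label{lem: sinks}
Let $\Gamma$ be the union of the skeletons of two DAGs $\GG$ and $\HH$, and let $W$ be a non-empty set of nodes with $\Gamma|_W$ connected.
Assume that for every $x\in W$,
\begin{enumerate}[label=(\roman*)]
\item no node of $\nb_\Gamma(x)$ is adjacent in $\Gamma$ to all other nodes of $\nb_\Gamma(x)$, and
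\item $x$ has parent set $\nb_\Gamma(x)$ in exactly one of $\GG$ and $\HH$.
\end{enumerate}
Then every mixture of $\GG$ and $\HH$ has an event of probability $1/2$ that decides all sets meeting $W$.
\end{lemma}

\begin{proof}
Let $\XX$ be a mixture.
Its skeleton is contained in $\Gamma$ by Lemma~\ref{lem: mixture}(b).
Call $x\in W$ \emph{full} in a DAG if its parent set is $\nb_\Gamma(x)$.
By (i), a DAG with skeleton in $\Gamma$ has $x$ full if and only if its imset is $1$ at $\cl_\Gamma(x)$.
So by (ii), the event $E_x$ that $x$ is full in $\XX$ has probability $1/2$.

Let $x,y\in W$ be adjacent in $\Gamma$.
They are never full in the same DAG.
Thus $E_x$ and $E_y$ are complementary, and one of $x,y$ is full in $\GG$ while the other is full in $\HH$.
Since $\Gamma|_W$ is connected, there is one event $A$ such that $E_x$ is $A$ when $x$ is full in $\GG$, and is the complement of $A$ when $x$ is full in $\HH$.

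A full node $x$ has no children.
For $S\ni x$, the imset is then $1$ at $S$ exactly when $S\subseteq\cl_\Gamma(x)$.
Hence on $E_x$ the value $c_\XX(S)$ agrees with that of the DAG, $\GG$ or $\HH$, in which $x$ is full.
So $A$ decides $S$.
\end{proof}

\subsection{Super-structures}
\label{subsec: super}
In this section $G$ is a connected graph of radius $r$.
For the lower bound we show that a step can only grow one connected component of a DAG.

\begin{proposition}
\label{prop: super lower}
In $\CIM_{\leq G}$, the distance from the empty DAG to any DAG whose skeleton is a connected graph on $[n]$ is at least $r$.
\end{proposition}

\begin{proof}
Let $\psi(\GG)$ be the least sum of radii of a family of balls of $G$ such that each component of the skeleton of $\GG$ lies in one of the balls.
Then $\psi$ is $0$ for the empty DAG and $r$ for a connected one.
It suffices to prove $\psi(\HH)\leq\psi(\GG)+1$ for every step $\{\GG,\HH\}$ in $\CIM_{\leq G}$.

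Let $K$ be a component of $\GG$.
No arrow of $\GG_K^\HH$ leaves $K$.
A directed cycle would therefore lie inside $K$, and so in $\HH$, or outside $K$, and so in $\GG$.
Thus Lemma~\ref{lem: exchange} applies to the partition into components, and we may assume $\HH=\GG_K^\HH$.

Take an optimal family for $\GG$ and add $1$ to the radius of a ball containing $K$.
Every node and every edge of $\HH$ now lies in some ball.
Suppose two balls intersect, say those of radii $a$ and $b$ about $x$ and $y$.
A shortest path from $x$ to $y$ contains a node $z$ with $\dist(x,z)\leq b$ and $\dist(y,z)\leq a$.
The ball of radius $a+b$ about $z$ contains both balls and can replace them.
We repeat this until the balls are disjoint.
Each component of $\HH$ then lies in a single ball, and the radii sum to $\psi(\GG)+1$.
\end{proof}

\begin{proposition}
\label{prop: super upper}
Some vertex of $\CIM_{\leq G}$ is at distance at most $r+2$ from every vertex.
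\end{proposition}

For $n\leq2$ the polytope is a point or a segment, so let $n\geq3$.
Fix a centre $\rho$ of $G$.
It has at least two neighbours.
The plan is to overwrite a given DAG one level at a time, moving away from $\rho$ and reversing all earlier levels in each step.
The levels are the distance layers about $\rho$, with a small adjustment.

\begin{lemma}
\label{lem: levels}
The set $[n]$ is a disjoint union of non-empty sets $V_0=\{\rho\},V_1,\dots,V_r$ and a possibly empty independent set $V_{r+1}$, such that for all $k\geq1$,
\begin{enumerate}[label=(L\arabic*)]
\item every node of $V_k$ has a neighbour in $V_{k-1}$, and
\item every node of $V_k$ with a neighbour in $V_k$ also has one in $V_{>k}\coloneqq\bigcup_{j>k}V_j$.
\end{enumerate}
If $G$ is a tree, we may take $V_k$ to be the set of nodes at distance $k$ from $\rho$.
\end{lemma}

\begin{proof}
Let $L_k$ be the set of nodes at distance $k$ from $\rho$.
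Let $J_k$ consist of the nodes of $L_k$ that have a neighbour in $L_k$ and none in $L_{k+1}$.
Choose a maximal independent subset $I_k$ of $J_k$, and for $k\geq1$ put
\[
V_k\coloneqq(L_k\setminus I_k)\cup I_{k-1}.
\]
Then $V_{r+1}=I_r$ is independent, and for a tree all $I_k$ are empty.

A node of $L_k$ has a neighbour in $L_{k-1}$, and that neighbour is not in $J_{k-1}$.
A node of $I_{k-1}$ has a neighbour in $L_{k-1}\setminus I_{k-1}$.
This proves (L1), and shows that $L_k\setminus I_k\neq\emptyset$ for $k\leq r$.

For (L2), note that the nodes of $I_{k-1}$ have no neighbours in $V_k$.
So let $x\in L_k\setminus I_k$ have a neighbour in $L_k$.
Either $x$ has a neighbour in $L_{k+1}\subseteq V_{>k}$, or $x\in J_k$ and by maximality $x$ has a neighbour in $I_k\subseteq V_{k+1}$.
\end{proof}

Let $\DD$ be a DAG with skeleton in $G$, and put $V_{-1}=\emptyset$.
For $0\leq k\leq r$ we define $\DD_k$ by giving each $x\in V_j$ the parent set
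\[
\pa_{\DD_k}(x)\coloneqq
\begin{cases}
\pa_\DD(x)\cap V_{>k}&\text{if } j>k,\\
\nb_G(x)\cap(V_{k-1}\cup V_{>k})&\text{if } j=k,\\
\nb_G(x)\cap(V_{j-1}\cup V_{j+1})&\text{if $j<k$ and $k-j$ is even},\\
\emptyset&\text{if $j<k$ and $k-j$ is odd}.
\end{cases}
\]
Every node outside $V_{>k}$ is a source or a sink, so $\DD_k$ is a DAG with skeleton in $G$.

Write $N=\nb_G(\rho)$, and call $\DD$ \emph{primed} if $c_\DD(N\cup\{\rho\})=1$ and $c_\DD(N)=0$.
In a primed DAG, the node of $N\cup\{\rho\}$ that has all the others as parents must be $\rho$.
Hence $\DD_0=\DD$.

\begin{lemma}
\label{lem: wave}
If $\DD$ is primed, then $\{\DD_{k-1},\DD_k\}$ is a step for every $1\leq k\leq r$.
\end{lemma}

\begin{proof}
Put $\GG=\DD_{k-1}$ and $\HH=\DD_k$, let $\Gamma$ be the union of their skeletons, and let $\XX$ be a mixture.
We first find an event $A$ of probability $1/2$ that decides every set meeting $V_{<k}\coloneqq\bigcup_{j<k}V_j$.

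Suppose $k=1$.
In $\HH$ the nodes of the non-empty set $V_1\subseteq N$ are sinks and have $\rho$ as a parent.
A node of $N$ with all other nodes of $N$ as parents must therefore lie in $V_1$.
So $c_\HH(N)=1$ implies $c_\HH(N\cup\{\rho\})=1$, and the converse holds because $\rho$ is a source.
Thus the pair of coordinates at $N\cup\{\rho\}$ and $N$ is $(0,0)$ or $(1,1)$ for $\HH$, and $(1,0)$ for $\GG$.
The two pairs differ in exactly one entry, so the event $A$ that $\XX$ is primed has probability $1/2$.
On $A$ the node $\rho$ is a sink with parent set $N$, as it is in $\GG$.
Hence $A$ decides all sets containing $\rho$.

Suppose $k\geq2$.
By the definition of $\GG$ and $\HH$,
\[
\nb_\Gamma(x)=
\begin{cases}
\nb_G(x)\cap(V_{j-1}\cup V_{j+1})&\text{if } x\in V_j \text{ with } j\leq k-2,\\
\nb_G(x)\cap(V_{k-2}\cup V_{>k-1})&\text{if } x\in V_{k-1}.
\end{cases}
\]
Each $x\in V_{<k}$ has parent set $\nb_\Gamma(x)$ in one of the two DAGs and is a source in the other.
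Let $W$ be the set of nodes in $V_{<k}$ of degree at least two in $\Gamma$.
It is non-empty, because it contains every node of $V_{k-1}$ with a neighbour in $V_k$.
By (L1) the graph $\Gamma|_{V_{<k}}$ is connected.
So $\Gamma|_W$ is connected, and each node of $V_{<k}\setminus W$ has a single neighbour in $\Gamma$, which lies in $W$.

It remains to check condition (i) of Lemma~\ref{lem: sinks} for $x\in W$.
If $x\in V_j$ with $j\leq k-2$, then $\nb_\Gamma(x)$ is independent in $\Gamma$.
If $x\in V_{k-1}$, then $\nb_\Gamma(x)$ contains a node of $V_{k-2}$, which is adjacent in $\Gamma$ to no other node of $\nb_\Gamma(x)$.
As $|\nb_\Gamma(x)|\geq2$, condition (i) holds in both cases.
We obtain an event $A$ that decides all sets meeting $W$.
If $S$ meets $V_{<k}$ but not $W$, then $\Gamma|_S$ has an isolated node and $c_\GG(S)=c_\HH(S)=0$.
So $A$ decides such sets too.

Now let $k\geq1$ be arbitrary, and consider an outcome $\XX$ outside $A$.
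We know that $c_\XX$ agrees with $c_\HH$ on all sets meeting $V_{<k}$.
Let $x\in V_k$, and use (L1) to choose a neighbour $y\in V_{k-1}$.
For each $z\in\nb_G(x)\cap V_{>k}$ we have $c_\HH(\{y,z\})=0$ and $c_\HH(\{x,y,z\})=1$.
Hence $y\to x\leftarrow z$ in $\XX$.

Suppose that $x'\to x$ in $\XX$ for some $x'\in V_k$.
By (L2) a node $z$ as above exists, so $y\to x$ in $\XX$ and $c_\XX(\{x,x',y\})=1$.
But $c_\HH(\{x,x',y\})=0$, since $x$ and $x'$ are both sinks of $\HH$.
Thus $\XX$ has no arrows inside $V_k$.

In the subgraphs of $\XX$ and $\HH$ induced on $V_k\cup V_{>k}$, each $x\in V_k$ is therefore a sink with parent set $\nb_G(x)\cap V_{>k}$.
So $c_\XX$ and $c_\HH$ agree on the subsets of $V_k\cup V_{>k}$ that meet $V_k$.
They agree on the subsets of $V_{>k}$ by Lemma~\ref{lem: mixture}(b), because $\GG|_{V_{>k}}=\HH|_{V_{>k}}$.
Hence $c_\XX=c_\HH$ outside $A$, and $A$ decides every set.
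\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: super upper}]
We reach a primed DAG by the usual device of increasing an integer-valued linear function, as in \cite{N89}.
The function $f(c)=c(N\cup\{\rho\})-c(N)$ takes values in $\{-1,0,1\}$ on the vertices of $\CIM_{\leq G}$.
It equals $1$ exactly at the primed DAGs, and the DAG consisting of all arrows from $N$ to $\rho$ is one of them.
A vertex that does not maximise $f$ has a neighbour with a larger value.
So every vertex is within two steps of some primed $\DD$, and by Lemma~\ref{lem: wave} within $r+2$ steps of $\DD_r$.
Since $V_{>r}$ is independent in $G$, the DAG $\DD_r$ does not depend on $\DD$.
\end{proof}

Propositions~\ref{prop: super lower} and~\ref{prop: super upper} together give our first theorem.

\begin{theorem}
\label{thm: super}
If $G$ is a connected graph of radius $r$, then
\[
r\leq\diam\CIM_{\leq G}\leq2r+4.
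\]
\end{theorem}

For a disconnected graph, $\CIM_{\leq G}$ is the product of the polytopes of the components, and their diameters add.
So $R\leq\diam\CIM_{\leq G}\leq6R$ for every graph $G$, where $R$ is the sum of the radii of its components.

\begin{example}
Let $G$ be complete, with $n\geq3$.
Then $r=1$, the set $V_2$ is a single node $w$, and $\DD_1$ consists of all arrows from $\rho$ and $w$ to the other $n-2$ nodes.
Every vertex of $\CIM_n$ is within three steps of this DAG.
Hence $\diam\CIM_n\leq6$.
We have not tried to optimise the additive constant.
\end{example}

\subsection{Trees}
\label{subsec: trees}
For trees both bounds can be sharpened until they meet.
In particular, the factor $2$ in Theorem~\ref{thm: super} cannot be lowered.

\begin{theorem}
\label{thm: trees}
Let $G$ be a tree whose longest path has $p$ edges.
Then $\diam\CIM_{\leq G}=p$.
\end{theorem}

The lower bound adapts \cite[Proposition 2.10]{R23}, where v-structures are counted along a longest path.
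Since our skeleton varies, we count sources.

\begin{proof}
Let $P$ be a longest path, and let $s(\GG)$ be the number of sources of $\GG|_P$.
By \eqref{eq: sources} it depends only on $c_\GG$.
It is $p+1$ for the empty DAG and $1$ when $P$ is a directed path.
For the lower bound it suffices to show $s(\GG)\leq s(\HH)+1$ for every step $\{\GG,\HH\}$ in $\CIM_{\leq G}$.

Call an edge \emph{reversed} if it occurs in $\GG$ and $\HH$ with opposite directions.
Partition $[n]$ into the components of the graph of reversed edges.
For each part $K$, the graph $\GG_K^\HH$ has no directed cycle of length two, since no reversed edge leaves $K$.
It has no longer cycle, since $G$ is a tree.
By Lemma~\ref{lem: exchange} we may assume $\HH=\GG_K^\HH$.

The set $J=K\cap P$ is a possibly empty subpath of $P$ with all edges reversed, and the other nodes of $P$ keep their parents.
The claim is clear if $|J|\leq1$.
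Otherwise let $b$ be the number of colliders of $\GG|_J$.
Then $\GG|_J$ has $b+1$ sources, so $J$ contains at most $b+1$ sources of $\GG|_P$.
Each of the $b$ colliders is a source of $\HH|_P$.
Hence $s(\GG)\leq s(\HH)+1$.

The upper bound is trivial for $p\leq1$, so let $p\geq2$.
The radius is $r=\lceil p/2\rceil$.
For a centre $\rho$, the set $N$ is independent, so the function $f$ above takes only the values $0$ and $1$.
Thus every vertex is within one step of a primed DAG $\DD$, and within $k+1$ steps of $\DD_k$.
If $p=2r$, we note that $V_{>r-1}=V_r$ is independent.
Then $\DD_{r-1}$ does not depend on $\DD$, and the diameter is at most $2r=p$.

If $p=2r-1$, then $r\geq2$ and $G$ has two adjacent centres $u$ and $v$.
Take any two vertices of the polytope.
From the first, use $\rho=u$ to reach a DAG $\GG$ of the form $\DD_{r-2}$ in at most $r-1$ steps.
From the second, use $\rho=v$ to reach a DAG $\HH$ in the same way.
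We must show that $\{\GG,\HH\}$ is a step.

Let $W$ be the set of internal nodes of $G$, and let $x\in W$.
The distances from $x$ to $u$ and to $v$ are at most $r-1$ and differ by one.
Exactly one of them has the parity of $r$, and that one is at most $r-2$.
If it is the distance to $u$, then $\pa_\GG(x)=\nb_G(x)$.
If it is the distance to $v$, then $\pa_\HH(x)=\nb_G(x)$.
The node $x$ has a neighbour in $W$, for which the other case occurs.
So $x$ has parent set $\nb_G(x)$ in exactly one of $\GG$ and $\HH$.
As $\nb_G(x)$ is independent and has at least two elements, Lemma~\ref{lem: sinks} applies to $W$.
A set that misses $W$ is independent in $G$, so both imsets vanish on it.
Hence all sets are decided.
\end{proof}

The expected diameter of $\CIM_G$ for a random tree is asked for in \cite{R23}.
Theorem~\ref{thm: trees} answers the corresponding question for super-structures.
By the theorem of Szekeres \cite{Sz83} on the diameter of a uniformly random tree $G$ on $[n]$, the expectation of $\diam\CIM_{\leq G}$ is asymptotic to $\frac43\sqrt{2\pi n}$.

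\subsection{Fixed Skeletons}
\label{subsec: fixed}
We now turn to $\CIM_G$, for which no efficiently computable estimate like Theorem~\ref{thm: super} exists unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}
\label{thm: hard}
Fix $\varepsilon\in(0,1)$.
Given a connected triangle-free graph $G$ on $n$ nodes with maximum degree at most $11$, it is NP-hard to distinguish between
\[
\diam\CIM_G\leq4\qquad\text{and}\qquad\diam\CIM_G>4n^{1-\varepsilon}.
\]
In particular, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates $\diam\CIM_G$ within a factor $n^{1-\varepsilon}$.
\end{theorem}

We need a condition that forces a large diameter and a condition that forces a small one.
The first applies to any connected skeleton.
Recall that a matching is \emph{induced} if no other edge joins two of its endpoints.

\begin{proposition}
\label{prop: cuts}
Let $G$ be connected, and let $h\colon[n]\to\{0,\dots,L\}$ be a surjection whose values at adjacent nodes differ by at most one.
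If the edges $ab$ with $h(a)\neq h(b)$ form an induced matching, then $\diam\CIM_G\geq(L-1)/2$.
\end{proposition}

\begin{proof}
For $1\leq j\leq L$, let $M_j$ be the non-empty set of edges between $h^{-1}(j-1)$ and $h^{-1}(j)$.
Call $j$ \emph{free} in a DAG with skeleton $G$ if, for every $ab\in M_j$, neither $a$ nor $b$ has a parent outside $\{a,b\}$.
For a vertex $c$ of $\CIM_G$, let $\varphi(c)$ be the largest number of free indices in a DAG with imset $c$.

Orient $G$ along a linear order in which the endpoints of the matching come first.
Since the matching is induced, this gives a vertex with $\varphi=L$.
Next, orient $G$ along a breadth-first order, so that there is a single source.
By \eqref{eq: sources}, every DAG with the same imset has a single source.
If $j$ is free, the tail of any edge of $M_j$ is a source, so this vertex has $\varphi\leq1$.
It now suffices to show $\varphi(c_\HH)\geq\varphi(c_\GG)-2$ for every step $\{\GG,\HH\}$ in $\CIM_G$.

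Choose $\GG$ so that its set $J$ of free indices has size $\varphi(c_\GG)$.
Reversing an edge of $M_j$ with $j\in J$ gives a DAG with the same free indices and, by \eqref{eq: additive}, the same imset.
So we may assume that $\GG$ and $\HH$ agree on all these edges.
Cut $\{0,\dots,L\}$ into intervals between $j-1$ and $j$ for each $j\in J$, and let $\mathcal{K}$ consist of the preimages of the intervals under $h$.

For $K\in\mathcal{K}$, the graph $\GG_K^\HH$ is an orientation of $G$, and it has no directed cycle within a single part.
A cycle meeting several parts would leave some part $K'\neq K$ along an edge of some $M_j$ with $j\in J$.
The tail of that edge has its parent set from $\GG$, where it is a source.
This is impossible, so $\GG_K^\HH$ is a DAG.
Lemma~\ref{lem: exchange} gives $c_\HH=c_{\GG_K^\HH}$ for some $K$.
All indices in $J$ remain free in $\GG_K^\HH$, except possibly the at most two that border on $K$.
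\end{proof}

The second condition concerns a special family of skeletons.

\begin{definition}
A \emph{choice system} $\Sigma$ consists of a finite set of \emph{blocks} and a list of triples $(g;x,y)$ of distinct blocks, with every block in some triple.
A \emph{selection} is a graph on the blocks obtained by picking, for each triple $(g;x,y)$, one of the edges $gx$ and $gy$.

The graph $G_\Sigma$ is built as follows.
\begin{enumerate}[label=(\arabic*)]
\item For each triple $(g;x,y)$, take eight new nodes, forming a cycle $u_1u_2u_3u_4$ with four pendant edges $u_iw_i$. We call these edges \emph{spokes}. Assign $u_1,\dots,u_4$ to the block $g$, assign $w_1,w_3$ to $x$, and assign $w_2,w_4$ to $y$.
\item List the nodes of each block in some order, and insert a new node of that block between any two consecutive ones. The nodes created so far are the \emph{main nodes}.
\item For any two nodes $a,b$ that are consecutive in one of the extended lists, add four \emph{helpers} to the block, each adjacent to $a$ and $b$ only. We call this a \emph{link} between $a$ and $b$.
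\end{enumerate}
\end{definition}

The graph $G_\Sigma$ is triangle-free, has maximum degree at most $11$, and has at most $80$ nodes per triple.
Every main node is an end of some link.

\begin{proposition}
\label{prop: four}
If every selection of $\Sigma$ is connected, then $\diam\CIM_{G_\Sigma}\leq4$.
\end{proposition}

For the proof we describe mixtures over a triangle-free skeleton.
The \emph{state} of a node in a DAG is its parent set if it is a collider, and the symbol $*$ otherwise.
Given $\GG$ and $\HH$, let $\Delta$ be the set of nodes whose states differ.
For trees this is the set used to define essential flips in \cite{LRS22}.

\begin{lemma}
\label{lem: states}
Let $\GG$ and $\HH$ have the same triangle-free skeleton $G$, and let $\XX$ be a mixture.
For $v\in\Delta$, let $B_v$ be the event that $v$ has the same state in $\XX$ as in $\HH$.
\begin{enumerate}[label=(\alph*)]
\item The state of any node in $\XX$ is its state in $\GG$ or its state in $\HH$, and each $B_v$ has probability $1/2$.
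\item If the events $B_v$ are all equal, then $c_\XX\in\{c_\GG,c_\HH\}$ in every outcome.
\item Let $uv$ be an edge directed differently in $\GG$ and $\HH$. If $u$ is a collider of $\GG$ and $v$ is a collider of $\HH$, then $u,v\in\Delta$ and $B_u=B_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem: mixture}(b), the skeleton of $\XX$ is $G$.
Let $T\subseteq\nb_G(v)$ with $|T|\geq2$.
As $T$ is independent, $c_\DD(T\cup\{v\})=[T\subseteq\pa_\DD(v)]$ for every DAG $\DD$ with skeleton $G$.
Hence
\[
[\pa_\DD(v)=T]=\sum_{T\subseteq U\subseteq\nb_G(v)}(-1)^{|U\setminus T|}c_\DD(U\cup\{v\})
\]
is linear in $c_\DD$.
Taking expectations gives (a).
By \eqref{eq: additive}, the skeleton and the states determine the imset, which gives (b).

In (c), both $u$ and $v$ change their parent sets, and each is a collider in at least one of the DAGs.
So both lie in $\Delta$.
The state of a collider determines the directions of all edges at that node.
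Thus $uv$ is directed as in $\HH$ on $B_v$, and as in $\GG$ outside $B_u$.
Hence $B_v\subseteq B_u$, and the two events have the same probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: four}]
All DAGs in this proof have skeleton $G_\Sigma$.
Call a DAG \emph{good} if at least two helpers in every link are sources.
In a good DAG every main node is a collider.
Note also that a helper is a collider exactly when it is a sink.

\smallskip
\emph{Claim 1. For every DAG $\GG$ there is a good DAG $\HH$ such that $\{\GG,\HH\}$ is a step.}

To define $\HH$, reverse all edges between main nodes, and orient each link, with ends $a$ and $b$, by the first of the following rules that applies.
\begin{enumerate}[label=(\Roman*)]
\item If some helper is a sink of $\GG$, make all four helpers sources.
\item If at least two helpers are sources of $\GG$, make one of these a sink and make the other three helpers sources.
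\item Otherwise at least three helpers lie on directed paths between $a$ and $b$. As $\GG$ is acyclic, these paths have the same direction, say $a\to z\to b$. Reverse two of the paths, and make the other two helpers sources.
\end{enumerate}
A directed cycle of $\HH$ avoids sources and sinks, so it would be the reverse of a directed cycle of $\GG$.
Hence $\HH$ is a DAG, and it is good.

Let $\XX$ be a mixture.
We show that for each link, $a,b\in\Delta$ and the events $B_v$ agree on all nodes of the link that lie in $\Delta$.

In case (I), the helpers in $\Delta$ are those that are sinks of $\GG$.
Each such helper $z$ has both of its edges reversed, and $a,b$ are colliders of $\HH$.
Lemma~\ref{lem: states}(c) gives $B_a=B_z=B_b$.

In case (II), the only helper in $\Delta$ is the new sink $z$, and $a,b$ are colliders of $\GG$.
Again Lemma~\ref{lem: states}(c) gives $B_a=B_z=B_b$.

In case (III), no helper is a collider of $\GG$ or $\HH$, so none is a collider of $\XX$.
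The nodes $a$ and $b$ are colliders of $\HH$ with changed parent sets, so they lie in $\Delta$.
Let $z$ and $z'$ be the helpers on the reversed paths.
On $B_b$ we have $b\to z$ and $b\to z'$, which forces $z\to a\leftarrow z'$.
Then $a$ is not in its state from $\GG$.
Hence $B_b\subseteq B_a$, and so $B_a=B_b$.

It follows that $B_v$ depends only on the block of $v$.
In the cycle of each triple, some $u_i$ is a collider of $\GG$.
The spoke $u_iw_i$ is reversed and $w_i$ is a collider of $\HH$, so $B_{u_i}=B_{w_i}$.
These spokes, one per triple, define a selection.
It is connected, so all $B_v$ are equal.
Claim 1 follows from Lemmas~\ref{lem: states}(b) and~\ref{lem: mixture}(a).

\smallskip
\emph{Claim 2. Let $\GG$ and $\HH$ be good. Suppose that every link has a helper that is a source in one of them and a sink in the other, and that every triple has a spoke on which they differ. Then $\{\GG,\HH\}$ is a step.}

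All main nodes are colliders of both DAGs.
By Lemma~\ref{lem: states}(c), the given helper shows that the ends $a,b$ of each link lie in $\Delta$ and satisfy $B_a=B_b$.
Any helper in $\Delta$ is a sink in exactly one of the DAGs.
It therefore has a reversed edge, and its event equals that of the main node on this edge.
Finally, the given spokes identify the events of the blocks along a selection.
So all $B_v$ are equal, and Claim 2 follows.

\smallskip
Now take any two vertices of the polytope.
By Claim 1 they are within one step of good DAGs $\GG$ and $\HH$, respectively.
We define a third orientation $\DD$.
In each link, choose a helper that is a source of $\GG$ and a helper that is a source of $\HH$, possibly the same one.
Make the chosen helpers sinks and the others sources.
For each triple, orient the cycle acyclically, orient $u_1w_1$ opposite to $\GG$, orient $u_2w_2$ opposite to $\HH$, and orient the other two spokes arbitrarily.

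No directed cycle passes through a helper, and the only cycles on main nodes are those of the triples.
So $\DD$ is a good DAG.
By Claim 2, both $\{\GG,\DD\}$ and $\{\DD,\HH\}$ are steps.
\end{proof}

It remains to encode an NP-complete problem.
Like Chv\'atal's reduction for matching cuts \cite{Ch84}, ours starts from hypergraph colouring.

\begin{proof}[Proof of Theorem~\ref{thm: hard}]
Let $\mathcal{F}$ be a non-empty family of $3$-element subsets of a finite set $U$.
It is NP-complete to decide whether $U$ has a \emph{proper colouring}, that is, a colouring with two colours in which no member of $\mathcal{F}$ is monochromatic \cite{L73}.
Given $L\geq1$, we form a choice system $\Sigma$.
It has blocks $s_0,\dots,s_L$ and, for each $1\leq j\leq L$, the following blocks and triples.
\begin{itemize}
\item For each $x\in U$, a block $x_j$ and the triple $(x_j;s_{j-1},s_j)$.
\item For each $\{x,y,z\}\in\mathcal{F}$, listed in one fixed order, and each $s\in\{s_{j-1},s_j\}$, a new block $g$ and the triples $(g;x_j,y_j)$ and $(s;g,z_j)$.
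\end{itemize}
The graph $G=G_\Sigma$ is connected and has $n\leq ML$ nodes, where $M=80(|U|+4|\mathcal{F}|)$.

Suppose there is no proper colouring, and consider any selection.
Each $x_j$ is joined to $s_{j-1}$ or $s_j$, and each block $g$ is joined to some $x_j$.
So every component contains one of $s_0,\dots,s_L$.
Moreover, for each $\{x,y,z\}\in\mathcal{F}$ and $s\in\{s_{j-1},s_j\}$, the component of $s$ contains one of $x_j,y_j,z_j$.
If $s_{j-1}$ and $s_j$ were in different components, then colouring each $x$ by the component of $x_j$ would be proper.
Hence the selection is connected, and Proposition~\ref{prop: four} gives $\diam\CIM_G\leq4$.

Suppose there is a proper colouring.
Put $h(s_j)=j$, and let $h(x_j)$ be $j-1$ or $j$ according to the colour of $x$.
For the block $g$ belonging to $\{x,y,z\}$ and $s$, put $h(g)=h(s)$ if $h(s)\in\{h(x_j),h(y_j)\}$.
Otherwise put $h(g)=h(x_j)$, and note that then $h(z_j)=h(s)$.
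In every triple, the first block now has the same value as one of the other two, and all three values lie in $\{j-1,j\}$.

Give each node of $G$ the value of its block.
Only spokes can join nodes with different values.
Within a triple, the spokes that do so are $u_1w_1$ and $u_3w_3$, or $u_2w_2$ and $u_4w_4$, or none.
No edge joins nodes created for different triples, so these spokes form an induced matching.
Proposition~\ref{prop: cuts} gives $\diam\CIM_G\geq(L-1)/2$.

Finally, fix an integer $q\geq2$ with $2/(q+1)\leq\varepsilon$, and take $L=M^q$.
Then $G$ is constructed in polynomial time.
Since $M\geq80$ and $n\leq M^{q+1}$,
\[
\frac{L-1}{2}>4M^{q-1}\geq4n^{(q-1)/(q+1)}\geq4n^{1-\varepsilon}.\qedhere
\]
\end{proof}

\begin{example}
Let $\mathcal{F}$ consist of all $3$-element subsets of a $5$-element set, so that there is no proper colouring.
Every path in $G$ from the block $s_0$ to the block $s_L$ meets each block $s_j$, so the radius of $G$ is at least $L/2$.
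Hence $\diam\CIM_{\leq G}$ grows linearly in $n$ as $L\to\infty$, while the face $\CIM_G$ has diameter at most $4$.
In particular, the lower bound for trees in \cite{R23} has no extension to all skeletons in terms of the radius or diameter of $G$.
\end{example}

\section{Discussion}
\label{sec: discussion}
The two ways of using an estimated graph lead to quite different polytopes.
With a super-structure, the diameter can be estimated by breadth-first search, within a factor of two and an additive constant for each component.
With a fixed skeleton, even a very coarse estimate is NP-hard.

The lower bounds point to the reason.
In both settings a walk is slow when it starts from a DAG that splits into many pieces, of which a step can change only one.
A super-structure always admits such a DAG, namely the empty one.
With a fixed skeleton no edge can be removed, and our pieces are separated by reversible edges.
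Whether the skeleton has room for such edges can encode an NP-complete problem.

Our lower bounds hold for every edge-walk, whichever edges it uses.
For instance, no extension of MMHC by further edges of $\CIM_{\leq G}$ can move from the empty DAG to a connected one in fewer steps than the radius of $G$.
The paths in our upper bounds, on the other hand, are built without reference to a score and need not increase it.
It would be useful to know for which super-structures and distributions there are equally short paths along which the Bayesian information criterion increases.

Finally, \cite[Proposition 2.4]{LRS20} gives a face for every pair of graphs $F\subseteq G$, in which the edges of $F$ are required and those outside $G$ are forbidden.
We have treated the two extremes, where $F$ has no edges and where $F=G$.
One may ask how many edges can be required before the diameter stops being comparable to the radius of $G$.

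\end{document}
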